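# Worst-Case Spacing for MOSUM-Score Segmentation in Analytic Models: Exponents 1, 1/2 and 0 for $p$, $p+1$ and $p+2$ Inspection Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MOSUM-score procedure evaluates an estimating function at an inspection parameter and searches the transformed data for mean changes. It can miss changes, and the usual remedy is to use several inspection parameters. We determine how far this remedy goes when the number of changes may grow with the sample size $n$. We consider correctly specified regular models on a compact box in $\mathbb R^p$, with an analytic expected estimating function, Bernstein-type noise and changes of size bounded away from zero. Then $p+2$ random inspection parameters give a consistent segmentation if the spacing between changes is of larger order than $\log n$, and $p+1$ do so if it is of larger order than $\sqrt{n\log n}$. Conversely, for every $\beta<1/2$ we construct a Gaussian regression model in which the likelihood score misses a change at spacing $n^\beta$ for every choice of $p+1$ inspection parameters, even a data-dependent one, given bounded weights and thresholds of the usual order. With $p$ inspection parameters this happens for every $\beta<1$. For $p=1$ the order $\sqrt{n\log n}$ is exact.

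## 1. Introduction

Moving sum (MOSUM) statistics are a fast way of estimating multiple change points. Their theory for mean changes is due to Eichinger & Kirch (2018), and Cho & Kirch (2024) survey the field. Kirch & Reckruehm (2022), henceforth KR, extend the method to parameters defined by an estimating function $H$. Their MOSUM-score statistic avoids local optimization by evaluating $H$ at a global *inspection parameter*.

Such a statistic only sees changes that alter the mean of the transformed data. In the classical setting with finitely many changes, Lemma 3.3 of KR shows that the global M-estimator makes at least one change detectable. To find the others, KR propose using several inspection parameters. This raises the question of how many are needed and what is lost by using fewer.

The closest results known to us come from identification theory. Sontag (2002) shows that $2p+1$ generic experiments separate all distinguishable parameters of an analytic $p$-parameter response, and that this number is optimal for general responses. Amir et al. (2023) and Alberti et al. (2026) extend this principle. It implies that, in analytic models, $2p+1$ generic inspection parameters make every change detectable. These theorems concern exact identifiability, so they do not say how much signal remains, or what happens below the critical number. In their own setting, Alberti et al. (2026, Section 1.5) list stability and a smaller count for vector-valued data as open questions.

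In this paper we measure the loss by the spacing $\Delta$ between changes that the procedure requires. For changes of size bounded away from zero, under Assumptions 2.1 and 2.2 below, we find three regimes.

| Inspection parameters | A random choice succeeds in every model if | Every choice fails in some model at |
|---|---|---|
| at most $p$ | | $\Delta=n^\beta$, for any $\beta<1$ |
| $p+1$ | $\Delta/\sqrt{n\log n}\to\infty$ | $\Delta=n^\beta$, for any $\beta<1/2$; and $\Delta=c\sqrt{n\log n}$ if $p=1$ |
| $p+2$ | $\Delta/\log n\to\infty$ | |

Thus the critical number is exactly $p+2$. Below it there is a single intermediate regime, whose exponent $1/2$ does not depend on the dimension. The lower bounds concern MOSUM-score statistics with bounded weights, bandwidths up to $\Delta/2$ and thresholds of order at least $\sqrt{\log n}$. The counterexamples depend on $\beta$. They use the true likelihood score and have a strictly convex Kullback–Leibler risk.

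Section 2 describes the model and the procedure. Section 3 bounds the remaining signal from both sides, and Section 4 turns these bounds into statements about segmentation. Section 5 concludes. All proofs are collected in the appendix.

## 2. Data Segmentation Based on Several Inspection Parameters

### 2.1. Model and MOSUM-Score Statistic

Let $\Theta\subset\mathbb R^p$ be a compact box with non-empty interior, and let $(P_\eta)_{\eta\in\Theta}$ be a family of distributions. We observe $\mathbb X_1,\dots,\mathbb X_n$, where
$$\mathbb X_u\sim P_{\eta_j}\quad\text{for }k_{j-1}<u\le k_j,\qquad 0=k_0<k_1<\dots<k_{q+1}=n,\quad q\ge1 .$$
Write
$$\delta_j=\|\eta_{j+1}-\eta_j\|>0,\qquad \delta=\min_{j\le q}\delta_j,\qquad \Delta=\min_{j\le q+1}(k_j-k_{j-1}).$$
The family and the $\mathbb R^p$-valued estimating function $H$ are fixed, whereas $q$, $k_j$ and $\eta_j$ may depend on $n$. Put $h(\eta,\theta)=E_\eta H(\mathbb X,\theta)$.

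**Assumption 2.1.**

(a) The function $h$ extends to a real analytic function on a neighbourhood of $\Theta\times\Theta$.

(b) For $\eta,\theta\in\Theta$ we have $h(\eta,\theta)=0$ if and only if $\theta=\eta$. The Jacobian $D_\theta h(\eta,\eta)$ is regular.

Part (b) is the usual identifiability condition of M-estimation. Dependence between the observations enters only through the next assumption.

**Assumption 2.2.** There are $c_0,C_0>0$ such that, for all $n$, all $\theta\in\Theta$, all intervals $I\subset\{1,\dots,n\}$ and $0\le x\le\sqrt{|I|}$,
$$P\Big(\Big\|\sum_{u\in I}\big(H(\mathbb X_u,\theta)-EH(\mathbb X_u,\theta)\big)\Big\|>x\sqrt{|I|}\Big)\le C_0e^{-c_0x^2}.$$

By Bernstein's inequality, this holds for independent observations with uniformly subexponential scores.

For a bandwidth $G$ and $G\le k\le n-G$, let
$$M_\theta(k)=\sum_{u=k+1}^{k+G}H(\mathbb X_u,\theta)-\sum_{u=k-G+1}^{k}H(\mathbb X_u,\theta).$$
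Given inspection parameters $\vartheta=(\theta_1,\dots,\theta_m)\in\Theta^m$, stack the vectors $M_{\theta_i}(k)$ into $M_\vartheta(k)$ and set
$$T_k(G,\vartheta)=\|M_\vartheta(k)\|/\sqrt{2G}.$$

### 2.2. Segmentation Algorithm

We use the algorithm of KR, Section 2.2. Fix $0<\varepsilon<1/2$ and a threshold $D_n$. Among the maximal intervals $[v,w]$ on which $T_k(G,\vartheta)\ge D_n$, keep those with $w-v\ge\varepsilon G$. Their number is $\widehat q$. The maximizers of $T_k(G,\vartheta)$ on them are the estimators $\widehat k_1<\dots<\widehat k_{\widehat q}$.

### 2.3. Examples

For the Cauchy location model with the likelihood score,
$$h(\eta,\theta)=\frac{2(\theta-\eta)}{4+(\theta-\eta)^2},$$
so Assumption 2.1 holds. A change from $\eta$ to $\eta'$ is undetectable at $\theta$ exactly if $(\theta-\eta)(\theta-\eta')=4$. Assumption 2.1 also covers identifiable least squares regression with an analytic regression function, bounded regressors and regular information matrix.

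Analyticity cannot be replaced by smoothness; compare Figure 2 of KR and Section 2.3 of Sontag (2002). Let $\Theta=[0,1]$ and let $P_\eta$ be uniform on $[\eta-\rho,\eta+\rho]$. Take $H(x,\theta)=\chi((\theta-x)/\rho)$, where $\chi$ is smooth, odd, non-decreasing and equal to the sign function outside $[-1,1]$. Then $h(\eta,\theta)=\operatorname{sgn}(\theta-\eta)$ for $|\theta-\eta|\ge2\rho$. Hence any $m$ inspection parameters miss some change if $4\rho<1/(m+1)$.

## 3. Detectability

The signal of a change from $\eta$ to $\eta'$ is
$$d(\eta,\eta',\theta)=h(\eta',\theta)-h(\eta,\theta),$$
and $d(\eta,\eta',\vartheta)$ denotes its stacked version. A pair $\eta\ne\eta'$ is *blind* for $\vartheta$ if $d(\eta,\eta',\vartheta)=0$. The performance of the procedure is governed by
$$\kappa(\vartheta)=\min_{j\le q}\frac{\|d(\eta_j,\eta_{j+1},\vartheta)\|}{\delta_j}.$$

### 3.1. Random Inspection Parameters

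**Theorem 3.1.** *Let Assumption 2.1 hold and let $\vartheta$ be uniformly distributed on $\Theta^m$.*

*(a) If $m=p+2$, then almost surely*
$$\inf_{\eta\ne\eta'}\frac{\|d(\eta,\eta',\vartheta)\|}{\|\eta-\eta'\|}>0 .$$

*(b) If $m=p+1$, then for every $\alpha>0$ there is $c>0$ such that, for all $q$ and all $\eta_1,\dots,\eta_{q+1}$,*
$$P\big(\kappa(\vartheta)\ge c\,q^{-1/2}\big)\ge1-\alpha .$$

The exponent in (b) has a geometric source. With $p+1$ generic inspection parameters, blind pairs may exist. However, the signal of each blind pair has a non-zero derivative at two or more of these parameters (Proposition A.2).

### 3.2. Arbitrary Inspection Parameters

Our counterexamples are regression models for $\mathbb X=(U,Y)$ of the form
$$U\sim N(\eta,\tau^2I),\qquad Y\mid U\sim N\big(\Gamma(U)f(\eta),I\big),\qquad \eta\in\Theta=[0,1]^p. \tag{1}$$
Here $f$ is analytic, $\Gamma$ is a bounded function with values in the symmetric matrices, and $H$ is the negative likelihood score.

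**Theorem 3.2.** *Let $p,\ell\ge1$ be integers, let $m\in\{p,p+1\}$, and put*
$$\nu=\begin{cases}p/\ell,&m=p,\\ 2+(p-1)/\ell,&m=p+1.\end{cases}$$
*There are a model (1) and constants $\delta_0,C>0$ with the following properties.*

*(a) Assumption 2.1 holds, and so does Assumption 2.2 for independent observations. The matrices $D_\theta h(\eta,\theta)$ and $\operatorname{Cov}_\eta H(\mathbb X,\theta)$ are uniformly positive definite on $\Theta\times\Theta$.*

*(b) For every $r\in(0,1]$ there is a set $\mathcal P_r$ of at most $Cr^{-\nu}$ pairs $(\eta,\eta')$, each with $\|\eta-\eta'\|\ge\delta_0$, such that*
$$\sup_{\vartheta\in\Theta^m}\ \min_{(\eta,\eta')\in\mathcal P_r}\|d(\eta,\eta',\vartheta)\|\le r .$$

*(c) Every $\vartheta\in\Theta^m$ has a blind pair at distance at least $\delta_0$. Moreover, for every $q$ there are $\eta_1,\dots,\eta_{q+1}$ with $\delta\ge\delta_0$ and*
$$\sup_{\vartheta\in\Theta^m}\kappa(\vartheta)\le Cq^{-1/\nu}.$$

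Since $\ell$ is arbitrary, neither the number $p+2$ nor the exponent $1/2$ in Theorem 3.1 can be improved. For $m\le p$, no power of $q$ gives a lower bound on $\kappa$ that is valid in all models. The sequence in (c) is chosen before $\vartheta$, so knowledge of the true parameters does not help.

## 4. Consistency of the MOSUM Segmentation Procedure and Its Limits

### 4.1. Consistency and Localization Rates

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Let $\vartheta$ be uniform on $\Theta^m$ and independent of the data. Let $2G\le\Delta$ and $D_n=A\sqrt{\log n}$ with a constant $A>\sqrt{6m/c_0}$. Put $\lambda_n=\log n$ if $m=p+2$, and $\lambda_n=q\log n$ if $m=p+1$. If $G\delta^2/\lambda_n\to\infty$, then*
$$P\Big(\widehat q=q,\ \max_{j\le q}|\widehat k_j-k_j|<G\Big)\to1,\qquad \max_{j\le\min(q,\widehat q)}\delta_j^2\,|\widehat k_j-k_j|=O_P(\lambda_n).$$

**Remark 4.1.** Take $G=\lfloor\Delta/2\rfloor$. For $m=p+2$ the condition is $\Delta\delta^2/\log n\to\infty$. The order $\log n$ is necessary for any method, even for Gaussian mean changes (Wang et al., 2020). For $m=p+1$ it suffices that $\Delta\delta/\sqrt{n\log n}\to\infty$, because $q\le n/\Delta$.

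### 4.2. Lower Bounds on the Spacing

**Theorem 4.2.** *Consider the model of Theorem 3.2, with the corresponding $m$ and $\nu$, and independent observations. For every $\gamma>0$ there is $c>0$ with the following property. If the integers $\Delta=\Delta_n$ satisfy*
$$2\le\Delta\le c\,n^{2/(2+\nu)}(\log n)^{\nu/(2+\nu)}, \tag{2}$$
*then for large $n$ there are change point configurations with minimal spacing $\Delta$ and $\delta\ge\delta_0$ for which*
$$P\Big(\sup_{\vartheta\in\Theta^m}\ \min_{j\le q}\ \max_{G\le\Delta/2}\ \max_{|k-k_j|\le G}T_k(G,\vartheta)\le\gamma\sqrt{\log n}\Big)\to1 .$$

On this event, any procedure with threshold above $\gamma\sqrt{\log n}$ leaves some change point without an estimator within distance $G$. This remains true if $\vartheta$ and $G\le\Delta/2$ are chosen from the data.

As $\ell\to\infty$, the exponent $2/(2+\nu)$ tends to $1$ for $m=p$ and to $1/2$ for $m=p+1$. For $p=1$ and $m=2$, the bound in (2) is $c\sqrt{n\log n}$. The case $m<p$ follows by repeating an inspection parameter. This gives the table in the introduction.

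**Remark 4.2.** Theorem 4.2 covers the statistic and the threshold of KR, applied at each of the $m$ inspection parameters. Their weights $\Sigma_k(\theta)^{-1/2}$ are bounded by Theorem 3.2(a). Their threshold is at least $(1+o(1))\sqrt{2\log(n/G)}$, which is of order $\sqrt{\log n}$ under (2). It therefore suffices to take $\gamma$ small. The same applies to estimated weights of bounded norm.

## 5. Conclusion

In the regular analytic models considered here, $p+2$ inspection parameters drawn without looking at the data attain the optimal order of the spacing. With one fewer, the worst-case spacing exponent is $1/2$, and data-driven selection cannot lower it. With two fewer, it is $1$.

These exponents are suprema over models, and a particular model may need only one inspection parameter. The constants in Theorem 3.1 come from compactness arguments and are not explicit. Our upper bounds do not cover misspecified models. Our lower bounds do not cover unbounded weights, or recursive schemes as in Remark 3.3 of KR once they use more than $p+1$ inspection parameters in total.

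## References

Alberti, G. S., Poletti, D., Sanna, S. & Santacesaria, M. (2026). Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.

Amir, T., Gortler, S. J., Avni, I., Ravina, R. & Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. arXiv:2306.06529.

Cho, H. & Kirch, C. (2024). Data segmentation algorithms: Univariate mean change and beyond. *Econometrics and Statistics* 30, 76–95.

van den Dries, L. & Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84, 497–540.

Eichinger, B. & Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli* 24, 526–564.

Kirch, C. & Reckruehm, K. (2022). Data segmentation for time series based on a general moving sum approach. arXiv:2207.07396.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 553–583.

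Wang, D., Yu, Y. & Rinaldo, A. (2020). Univariate mean change point detection: Penalization, CUSUM and optimality. *Electron. J. Stat.* 14, 1917–1961.

# Appendix

The constants $c,C>0$ may change from line to line.

## A. Proofs of Section 3.1

We use the following consequence of definable choice and $C^1$ cell decomposition in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries & Miller, 1996, Section 4).

**Selection principle.** *Let $Z\subset\Theta^m\times\Theta^a$ be defined by finitely many conditions $F=0$ or $F\neq0$, where each $F$ is analytic near this box. Suppose that the projection of $Z$ to $\Theta^m$ has positive Lebesgue measure. Then there are a non-empty open set $O\subset\Theta^m$ and a $C^1$ map $z$ on $O$ with $(\vartheta,z(\vartheta))\in Z$ for all $\vartheta\in O$.*

Let $\Pi_i$ be the matrix of the projection $\vartheta\mapsto\theta_i$, and let $V_i$ be its row space. Then $\mathbb R^{mp}=V_1\oplus\dots\oplus V_m$. The next lemma is an infinitesimal form of the dimension count of Sontag (2002). It also records the block from which each dimension comes.

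**Lemma A.1.** *Let $z:O\to\Theta^a$ be $C^1$ on a non-empty open set $O\subset\Theta^m$. Let $F$ be analytic near $\Theta^a\times\Theta$, possibly vector-valued. Suppose that, for some $i$ and all $\vartheta\in O$,*
$$F(z(\vartheta),\theta_i)=0,\qquad F(z(\vartheta),\cdot)\not\equiv0\ \text{ on }\Theta .$$
*Then, on a non-empty open subset of $O$, the row space of the Jacobian $Dz$ contains a non-zero element of $V_i$.*

*Proof.* By the identity theorem, there is a multi-index $\beta$ such that $\vartheta\mapsto(\partial_\theta^\beta F)(z(\vartheta),\theta_i)$ does not vanish identically on $O$. Choose $\beta$ of minimal order. Then $\beta\ne0$. Lower one positive entry of $\beta$ by one, and let $\widetilde F$ be the corresponding derivative of $F$.

By minimality, $\widetilde F(z(\vartheta),\theta_i)=0$ on $O$. Differentiating gives
$$D_z\widetilde F\;Dz=-D_\theta\widetilde F\;\Pi_i .$$
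On the open set where $(\partial^\beta_\theta F)(z(\vartheta),\theta_i)\ne0$, the right side has a non-zero row. ∎

Put $K(\eta,\theta)=D_\eta h(\eta,\theta)$. Differentiating $h(\eta,\eta)=0$ shows that $K(\eta,\eta)=-D_\theta h(\eta,\eta)$ is regular. Also, $d(\eta,\eta',\eta)=h(\eta',\eta)\ne0$ for $\eta\ne\eta'$. Hence the non-vanishing condition of Lemma A.1 holds for $F=\det K$, and for $F=d$ on pairs of distinct parameters.

**Proposition A.2.** *Under Assumption 2.1 the following hold.*

*(i) For almost every $\vartheta\in\Theta^{p+1}$, each $\eta\in\Theta$ has an index $i$ such that $K(\eta,\theta_i)$ is regular.*

*(ii) Almost every $\vartheta\in\Theta^{p+2}$ has no blind pair.*

*(iii) For almost every $\vartheta\in\Theta^{p+1}$, each blind pair satisfies $D_\theta d(\eta,\eta',\theta_i)\ne0$ for at least two indices $i$.*

*Proof.* If (i) fails, we can select $\eta(\vartheta)$ with $\det K(\eta(\vartheta),\theta_i)=0$ for all $i$. Apply Lemma A.1 for $i=1,\dots,p+1$, shrinking $O$ each time. The row space of $D\eta$ then contains $p+1$ independent vectors. This is impossible, since $D\eta$ has $p$ rows.

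Next consider any $C^1$ selection of blind pairs $(\eta(\vartheta),\eta'(\vartheta))$ on an open set $O\subset\Theta^m$. Let $\mathcal R$ and $\mathcal R'$ be the row spaces of $D\eta$ and $D\eta'$. Each has dimension at most $p$. By Lemma A.1 we may shrink $O$ so that, at each of its points,
$$(\mathcal R+\mathcal R')\cap V_i\ne\{0\},\qquad i=1,\dots,m. \tag{3}$$
Differentiating $d(\eta,\eta',\theta_i)=0$ gives
$$K(\eta,\theta_i)\,D\eta=K(\eta',\theta_i)\,D\eta'+D_\theta d(\eta,\eta',\theta_i)\,\Pi_i. \tag{4}$$

If (ii) fails, such a selection exists with $m=p+2$. By (i), at some point of $O$ one of the matrices $K(\eta,\theta_i)$ is regular, say for $i=1$. Then (4) yields $\mathcal R\subset\mathcal R'+V_1$. So the image of $\mathcal R+\mathcal R'$ in $\mathbb R^{mp}/V_1$ has dimension at most $p$. By (3), this image has dimension at least $m-1=p+1$, a contradiction.

If (iii) fails, then after relabelling there is such a selection with $m=p+1$ and $D_\theta d(\eta,\eta',\theta_i)=0$ for all $i\ge2$. Suppose that $K(\eta,\theta_i)$ or $K(\eta',\theta_i)$ is regular at some point of $O$, for some $i\ge2$. By (4), one of $\mathcal R,\mathcal R'$ then contains the other. Hence $\dim(\mathcal R+\mathcal R')\le p$, contrary to (3).

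Therefore
$$\det K(\eta,\theta_i)=\det K(\eta',\theta_i)=0\quad\text{on }O,\qquad i=2,\dots,p+1 .$$
By Lemma A.1, after further shrinking, $\mathcal R$ contains a non-zero vector from each of $V_2,\dots,V_{p+1}$. These $p$ vectors are independent, so they span $\mathcal R$. The same argument applies to $\mathcal R'$. Thus $\mathcal R+\mathcal R'\subset V_2\oplus\dots\oplus V_{p+1}$, which contradicts (3) for $i=1$. ∎

**Proof of Theorem 3.1.** Suppose that the first $p+1$ entries of $\vartheta^\circ$ satisfy (i). By compactness, the smallest singular value of the stacked matrix $(K(\eta,\theta_i))_i$ is bounded away from zero for $\eta\in\Theta$ and $\vartheta$ near $\vartheta^\circ$. Taylor's formula gives $c,\rho>0$ such that, for these $\vartheta$,
$$\|d(\eta,\eta',\vartheta)\|\ge c\|\eta-\eta'\|\qquad\text{whenever }\|\eta-\eta'\|\le\rho. \tag{5}$$
Let $\mathcal C$ be the compact set of pairs at distance at least $\rho$. If $\vartheta^\circ$ also satisfies (ii), then $\|d(\cdot,\cdot,\vartheta^\circ)\|$ is bounded away from zero on $\mathcal C$. This proves (a).

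For (b), let $\vartheta^\circ$ be an interior point of $\Theta^{p+1}$ satisfying (i) and (iii). For every pair in $\mathcal C$, there are a neighbourhood of the pair and an open cube around $\vartheta^\circ$ on whose product one of the following holds.

1. The norm $\|d(\eta,\eta',\vartheta)\|$ is bounded away from zero.
2. For two distinct indices $i$, a fixed entry of $D_\theta d(\eta,\eta',\theta_i)$ is bounded away from zero.

In the second case, for each of the two indices, a component of $d(\eta,\eta',\theta_i)$ is monotone in one coordinate of $\theta_i$, with slope bounded away from zero. The condition $\|d\|\le r$ confines each of these two coordinates to an interval of length at most $Cr$. The two conditions involve different blocks of $\vartheta$. By Fubini's theorem they hold together on a subset of the cube of measure at most $Cr^2$. In the first case the same bound is trivial.

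Cover $\mathcal C$ by finitely many of these neighbourhoods, intersect the corresponding cubes, and use (5) for the remaining pairs. We obtain an open cube $O\ni\vartheta^\circ$ with
$$P\big(\vartheta\in O,\ \|d(\eta,\eta',\vartheta)\|\le r\|\eta-\eta'\|\big)\le C_O\,r^2\qquad\text{for all }\eta\ne\eta',\ r>0 .$$
These cubes cover a set of full measure. By Lindelöf's theorem, finitely many of them cover a set of probability at least $1-\alpha/2$. A union bound over these cubes and the $q$ changes gives
$$P(\kappa(\vartheta)\le r)\le\alpha/2+C_\alpha\,q\,r^2 .$$
Taking $r=(\alpha/(2C_\alpha q))^{1/2}$ proves (b). ∎

## B. Proofs of Section 3.2

We first show that a large class of risk functions arises exactly from models (1). We then construct two scalar risk functions and lift them to dimension $p$.

Let $\mathcal A$ be the set of real functions of the form $x\mapsto\int e^{\mathrm i\omega\cdot x}\,d\mu(\omega)$, where $\mu$ is a complex measure with $\int e^{c\|\omega\|^2}d|\mu|(\omega)<\infty$ for some $c>0$. This is an algebra of bounded analytic functions. It contains all trigonometric polynomials, and all products of a polynomial and a Gaussian function in a single coordinate. The next lemma rests on classical Gaussian deconvolution.

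**Lemma B.1.** *Let $f$ be an analytic vector-valued function on $\mathbb R^p$ whose first $p$ components are the coordinates. Let $B$ be a symmetric matrix function with entries in $\mathcal A$ that is uniformly positive definite on $\mathbb R^p$. Put*
$$L(\eta,\theta)=(f(\theta)-f(\eta))^TB(\eta)\,(f(\theta)-f(\eta)).$$
*Then there is a model (1) in which $h$ is a positive constant multiple of $\nabla_\theta L$ and $\operatorname{Cov}_\eta H(\mathbb X,\theta)\succeq\tau^{-2}I$. Moreover,*
$$H(\mathbb X,\theta)-E_\eta H(\mathbb X,\theta)=\Psi(\theta)\big(S(\mathbb X)-E_\eta S(\mathbb X)\big), \tag{6}$$
*where the matrix $\Psi$ is bounded on $\Theta$ and the finite-dimensional vector $S(\mathbb X)$ is sub-Gaussian uniformly in $\eta\in\Theta$.*

*Proof.* Choose $\lambda>0$ with $B\succeq3\lambda I$. Let $\Pi$ be the orthogonal projection onto the first $p$ components. Write $B(x)-\lambda\Pi=\int e^{\mathrm i\omega\cdot x}d\mu(\omega)$ and define
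$$\widetilde B(x)=\int e^{\mathrm i\omega\cdot x+\tau^2\|\omega\|^2/2}\,d\mu(\omega).$$
For small $\tau$ this function is real, symmetric and bounded. It converges uniformly to $B-\lambda\Pi$ as $\tau\to0$, so we can fix $\tau$ with $\widetilde B\succeq\lambda I$. For $U\sim N(\eta,\tau^2I)$ we have $E\widetilde B(U)=B(\eta)-\lambda\Pi$.

Take $\Gamma=(\widetilde B/(\lambda\tau^2))^{1/2}$ in (1). The negative score is
$$H(\mathbb X,\theta)=\tau^{-2}(\theta-U)+Df(\theta)^T\big(\Gamma(U)^2f(\theta)-\Gamma(U)Y\big).$$
Its expectation is
$$h(\eta,\theta)=\frac{\theta-\eta}{\tau^2}+\frac{Df(\theta)^T(B(\eta)-\lambda\Pi)(f(\theta)-f(\eta))}{\lambda\tau^2}=\frac{\nabla_\theta L(\eta,\theta)}{2\lambda\tau^2}.$$
Its conditional covariance given $U$ is $Df^T\Gamma(U)^2Df\succeq\tau^{-2}I$. Finally, (6) holds with $S=(U,\Gamma(U)^2,\Gamma(U)Y)$, which is sub-Gaussian because $\Gamma$ is bounded. ∎

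Call a function $\varphi(t,\sigma)$ of two real variables *admissible* if $\partial_\sigma^2\varphi>0$ on $[0,1]^2$ and, for some $J$,
$$\varphi(t,\sigma)=v^TB_1(t)\,v,\qquad v=(\sigma^j-t^j)_{j=1}^J ,$$
where $B_1$ is symmetric, has entries in $\mathcal A$ and is uniformly positive definite on $\mathbb R$. Write $\psi=\partial_\sigma\varphi$.

**Lemma B.2.** *There are an admissible $\varphi$ and $\delta_*>0$ such that, for all $\sigma_1,\sigma_2\in[0,1]$, some $t,t'\in[0,1]$ with $|t-t'|\ge\delta_*$ satisfy*
$$\psi(t,\sigma_i)=\psi(t',\sigma_i),\qquad i=1,2 .$$

*Proof.* For a large multiple $N$ of $8\pi$, let
$$\varphi(t,\sigma)=(8+\sin Nt)(\sigma-t)^2+(2+\sin2Nt)(\sigma^2-t^2)^2 .$$
On $[0,1]^2$ we have $\partial_\sigma^2\varphi\ge14-12>0$, so $\varphi$ is admissible. Its two coefficients trace a figure eight, and we look for $t,t'$ near the crossing.

We may assume $\sigma_1\ne\sigma_2$. Choose $t_0\in\{1/4,1/2,3/4\}$ at distance at least $1/8$ from both $\sigma_1$ and $\sigma_2$. For $x,y\in[-1,1]$ put
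$$t=t_0+x/N,\qquad t'=t_0+(\pi+y)/N .$$
Since $Nt_0\in2\pi\mathbb Z$, we have for $\sigma\neq t_0$
$$\psi(t,\sigma)-\psi(t',\sigma)=2(\sigma-t_0)\big[\Phi_1+\Phi_2\,g(\sigma)+e(\sigma)\big],$$
where
$$\Phi(x,y)=(\sin x+\sin y,\ \sin2x-\sin2y),\qquad g(\sigma)=2\sigma(\sigma+t_0).$$
Here $(\sigma-t_0)e(\sigma)$ is a polynomial in $\sigma$ of degree at most three. Its coefficients are continuous in $(x,y)$ and uniformly $O(1/N)$. Consequently,
$$|e(\sigma_i)|\le\frac CN,\qquad|e(\sigma_1)-e(\sigma_2)|\le\frac CN|\sigma_1-\sigma_2|,\qquad|g(\sigma_1)-g(\sigma_2)|\ge\frac12|\sigma_1-\sigma_2| .$$

The two required equations are equivalent to $\Phi(x,y)=\Xi(x,y)$, where
$$\Xi_2=-\frac{e(\sigma_1)-e(\sigma_2)}{g(\sigma_1)-g(\sigma_2)},\qquad\Xi_1=-e(\sigma_1)-\Xi_2\,g(\sigma_1).$$
The map $\Xi$ is continuous, and $\|\Xi\|\le C/N$ with an absolute constant $C$.

We have $\Phi(0)=0$ and $\det D\Phi(0)=-4$. So $\Phi$ has a continuous local inverse on a closed disc around $0$, with values in $[-1,1]^2$. For $N$ large, independently of $\sigma_1$ and $\sigma_2$, the map $\Xi\circ\Phi^{-1}$ sends this disc into itself. Brouwer's fixed point theorem gives a solution. It satisfies $t,t'\in[0,1]$ and $|t-t'|\ge1/N$. ∎

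**Lemma B.3.** *For every $\ell\ge1$ there are an admissible $\varphi$ and $\delta_*,C>0$ such that, for every $\sigma_1\in[0,1]$, some $t,t'\in[0,1]$ with $|t-t'|\ge\delta_*$ satisfy*
$$|\psi(t,\sigma)-\psi(t',\sigma)|\le C|\sigma-\sigma_1|^\ell\qquad\text{for all }\sigma\in[0,1].$$

*Proof.* Let $J=\ell^2+\ell$ and
$$\varphi_0(t,\sigma)=(\sigma-t)^2+\gamma_0\sum_{j=2}^J(\sigma^j-t^j)^2 ,$$
with $\gamma_0>0$ so small that $\partial^2_\sigma\varphi_0\ge1$ on $[0,1]^2$. Put $\psi_0=\partial_\sigma\varphi_0$. For $i\in\{0,1\}$, the polynomial $R_i=\psi_0(i,\sigma)-\psi_0(t,\sigma)$ is divisible by $t-i$ and has degree at most $J-1$ in $\sigma$.

In the polynomial ring $\mathbb R[t,\rho,\sigma]$, define
$$F_0=1-(1-t)\rho\,(\sigma-t),\qquad F_1=1+t\rho\,(\sigma-t),\qquad Q=\big(1-(tF_0)^\ell\big)^\ell,$$
$$\psi_1=(1-F_0^\ell)\,Q\,R_0+(1-F_1^\ell)(1-Q)\,R_1 .$$
Clearly $Q\equiv1 \pmod{F_0^\ell}$. Since $1-tF_0=(1-t)F_1$, also $Q\equiv0\pmod{F_1^\ell}$. Hence
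$$\psi_0(t,\sigma)+\psi_1\equiv\psi_0(i,\sigma)\pmod{F_i^\ell},\qquad i=0,1. \tag{7}$$

The polynomial $\psi_1$ is divisible by $t(1-t)\rho\,(\sigma-t)$ and has degree at most $2J-1$ in $\sigma$. Let $\varphi_1$ be its antiderivative in $\sigma$ that vanishes at $\sigma=t$. Then $\varphi_1$ is a combination of the powers $(\sigma-t)^2,\dots,(\sigma-t)^{2J}$. Each of these is a product of two powers $(\sigma-t)^j$ with $1\le j\le J$. Each such factor is a linear combination of the entries of $v$, with coefficients polynomial in $t$. Therefore
$$\varphi_1=t(1-t)\rho\;v^TW(t,\rho)\,v$$
for a symmetric polynomial matrix $W$.

Now substitute
$$\rho=\rho_N(t)=8\big(e^{-N^2t^2}+e^{-N^2(1-t)^2}\big).$$
The entries of $t(1-t)\rho_N(t)W(t,\rho_N(t))$ belong to $\mathcal A$ and are $O(1/N)$ uniformly on $\mathbb R$. So $\varphi=\varphi_0+\varphi_1$ is admissible for large $N$. Since $\psi_1$ vanishes at $t=0$ and at $t=1$, (7) gives
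$$|\psi(t,\sigma)-\psi(i,\sigma)|\le C|F_i(t,\sigma)|^\ell\quad\text{on }[0,1]^2,\qquad i=0,1. \tag{8}$$

Let $\sigma_1\in[1/2,1]$. As $N\to\infty$, uniformly in $\sigma_1$,
$$F_0\big(\tfrac1{2N},\sigma_1\big)\to1-8e^{-1/4}\sigma_1<-2,\qquad F_0\big(\tfrac2N,\sigma_1\big)\to1-8e^{-4}\sigma_1>\tfrac12 .$$
For a fixed large $N$ there is therefore $t\in[1/(2N),2/N]$ with $F_0(t,\sigma_1)=0$. Then $|F_0(t,\sigma)|\le16|\sigma-\sigma_1|$, and (8) gives the assertion with $t'=0$. For $\sigma_1\le1/2$, use $F_1(t,\sigma)=F_0(1-t,1-\sigma)$ and $t'=1$. ∎

Write $\eta=(a,t)$ and $\theta=(b,s)$ with $a,b\in\mathbb R^{p-1}$, and put
$$w(a,b)=\prod_{i=1}^{p-1}\cos^{2\ell}\big(\pi(a_i-b_i)\big),\qquad\sigma(a,\theta)=w(a,b)\,s .$$
For $p=1$ the variables $a,b$ are absent and $w=1$. Note that $\sigma(a,\theta)\in[0,1]$ for $\theta\in\Theta$.

**Lemma B.4.** *For every admissible $\varphi$ there is a function $L$ as in Lemma B.1 of the form*
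$$L(\eta,\theta)=\varphi\big(t,\sigma(a,\theta)\big)+L_0(a,\theta),$$
*where $L_0$ does not depend on $t$ and $\nabla^2_\theta L$ is positive definite on $\Theta\times\Theta$.*

*Proof.* Each power $w^j$ is a trigonometric polynomial that equals $1$ at $b=a$. Hence there are a finite set $\mathcal E$ of real trigonometric polynomials, and real trigonometric polynomials $c_{je}$, such that
$$w(a,b)^j=1+\sum_{e\in\mathcal E}c_{je}(a)\big(e(b)-e(a)\big),\qquad j=1,\dots,J .$$
Let
$$f(\theta)=\big(b,\ (s^j)_{j\le J},\ (e(b)s^j)_{e\in\mathcal E,\,j\le J}\big),\qquad\xi_{ej}=(e(b)-e(a))s^j .$$
With $\sigma=\sigma(a,\theta)$ we have
$$\xi_{ej}=[e(b)s^j-e(a)t^j]-e(a)[s^j-t^j],\qquad\sigma^j-t^j=[s^j-t^j]+\sum_ec_{je}(a)\,\xi_{ej}.$$
The terms in square brackets are components of $f(\theta)-f(\eta)$. Thus
$$(b-a,\ v,\ \xi)=Z(a)\,(f(\theta)-f(\eta)),$$
where $Z(a)$ is a product of two unipotent matrices whose entries are trigonometric polynomials. In particular, $Z(a)^{-1}$ is bounded.

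For $\Lambda>0$, the matrix $B(\eta)=Z(a)^T\operatorname{diag}(\Lambda I,B_1(t),I)\,Z(a)$ therefore meets the conditions of Lemma B.1. It gives
$$L=\varphi(t,\sigma)+\|\xi\|^2+\Lambda\|b-a\|^2 ,$$
and the last two terms do not depend on $t$.

On $\Theta\times\Theta$,
$$\partial_s^2L\ge w^2\,\partial_\sigma^2\varphi(t,\sigma)+2\sum_e(e(b)-e(a))^2>0,$$
because $w=1$ whenever the sum vanishes. By compactness, $\partial_s^2L$ is bounded away from zero. The parameter $\Lambda$ only adds $2\Lambda I$ to the $b$-block of the Hessian. The Schur complement criterion shows that the Hessian is positive definite for large $\Lambda$. ∎

**Proof of Theorem 3.2.** Take $\varphi$ from Lemma B.2 if $m=p+1$, and from Lemma B.3 if $m=p$. Apply Lemmas B.4 and B.1, and put $\delta_0=\min(\delta_*,1/4)$.

(a) The function $L(\eta,\cdot)$ has a positive definite Hessian on the convex set $\Theta$, and its gradient vanishes at $\eta$. Since $L$ is analytic, Assumption 2.1 follows, as does the assertion on $D_\theta h$. Assumption 2.2 follows from (6), and the covariance bound is part of Lemma B.1.

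(b) For $\eta=(a,t)$ and $\eta'=(a,t')$ the term $L_0$ cancels, so
$$d(\eta,\eta',\theta)=c\,\big[\psi(t',\sigma(a,\theta))-\psi(t,\sigma(a,\theta))\big]\,\nabla_\theta\sigma(a,\theta). \tag{9}$$
Both factors are bounded. We make the second factor small at $p-1$ inspection parameters, and the first factor small at the others.

For $x\in(0,1]$, let $\mathcal N_x$ be an $x$-net of $[0,1]$ with at most $2/x$ points. Put $\zeta=r^{1/\ell}$. Consider all pairs $((a,t),(a,t'))$ with $a\in\mathcal N_\zeta^{p-1}$ and $(t,t')$ in the following list.

- If $m=p+1$, take one pair from Lemma B.2 for each $(\sigma_1,\sigma_2)\in\mathcal N_r^2$.
- If $m=p$, take one pair from Lemma B.3 for each $\sigma_1\in\mathcal N_\zeta$.

In both cases there are at most $Cr^{-\nu}$ pairs.

Let $\vartheta\in\Theta^m$. For each $i\le p-1$, some point of $[0,1]$ has distance exactly $1/2$ from the $i$th coordinate of $\theta_i$. Choose $a_i\in\mathcal N_\zeta$ within $\zeta$ of this point. At $\theta_i$, the $i$th cosine in $w$ is then at most $\pi\zeta$ in absolute value. Hence
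$$\|\nabla_\theta\sigma(a,\theta_i)\|\le C\zeta^{2\ell-1}\le Cr,\qquad i\le p-1 .$$

Now $a$ is fixed. If $m=p+1$, choose $\sigma_1,\sigma_2\in\mathcal N_r$ within $r$ of $\sigma(a,\theta_p)$ and $\sigma(a,\theta_{p+1})$, respectively. As $\psi$ is Lipschitz, the bracket in (9) is at most $Cr$ in absolute value at $\theta_p$ and $\theta_{p+1}$. If $m=p$, choose $\sigma_1\in\mathcal N_\zeta$ within $\zeta$ of $\sigma(a,\theta_p)$. The bracket at $\theta_p$ is then at most $C\zeta^\ell=Cr$ in absolute value.

In both cases $\|d(\eta,\eta',\vartheta)\|\le Cr$. Replacing $r$ by $r/\max(C,1)$ proves (b).

(c) The first assertion follows from (b) by letting $r\to0$ and using compactness.

For the second, list the pairs of $\mathcal P_r$ and insert after each pair a *buffer* value at distance at least $1/4$ from its neighbours in the list. Such a value exists, since one of $0,1/2,1$ can serve as its first coordinate. With $C$ as in (b) and $q\ge3C$, take $r=(3C/q)^{1/\nu}$. The list then has at most $q$ entries, and we extend it to $q+1$ entries by further buffers. By (b), $\sup_\vartheta\kappa(\vartheta)\le r/\delta_0$. Smaller $q$ are covered by enlarging the constant. ∎

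## C. Proofs of Section 4

**Proof of Theorem 4.1.** Given Theorem 3.1, the argument follows the standard MOSUM scheme of Eichinger & Kirch (2018) and KR.

Put $\omega=\sqrt{3m\log n/c_0}$. Condition on $\vartheta$, apply Assumption 2.2 with $x=\omega/\sqrt m$, and take a union bound. With probability at least $1-mC_0/n$, the centred sum of the stacked scores over every interval $I$ with $|I|\ge\omega^2$ has norm at most $\omega\sqrt{|I|}$. We work on this event. Since $\delta$ is bounded, $G\ge\omega^2$ for large $n$.

Let $d_j=d(\eta_j,\eta_{j+1},\vartheta)$. The conditional mean of $M_\vartheta(k)$ is $(G-|k-k_j|)\,d_j$ if $|k-k_j|<G$. It is zero if $k$ has distance at least $G$ from all change points, and at such points
$$T_k\le\sqrt2\,\omega<D_n .$$
For $|k-k_j|\le(1-\varepsilon)G$, on the other hand,
$$T_k\ge\varepsilon\sqrt{G/2}\;\kappa(\vartheta)\,\delta-\sqrt2\,\omega .$$
Theorem 3.1 gives $\kappa(\vartheta)^{-2}\log n=O_P(\lambda_n)$. So the last bound exceeds $D_n$ with probability tending to one.

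In that case each set $\{|k-k_j|\le(1-\varepsilon)G\}$ lies in one retained interval, which is contained in $(k_j-G,k_j+G)$. Every other interval above the threshold lies in a set $\{(1-\varepsilon)G<\pm(k-k_j)<G\}$ and is too short to be retained. This proves the first assertion.

For the second, suppose that $y=|k-k_j|$ satisfies
$$\max\big(\omega^2,\ 256\,\omega^2/\|d_j\|^2\big)\le y<G .$$
The difference $M_\vartheta(k_j)-M_\vartheta(k)$ combines three sums of length $y$, with weights of absolute value $1,2,1$. It therefore differs from $y\,d_j$ by at most $4\omega\sqrt y\le y\|d_j\|/4$. Similarly, $M_\vartheta(k_j)+M_\vartheta(k)$ differs from $(2G-y)d_j$ by at most $4\omega\sqrt G\le(2G-y)\|d_j\|/4$.

The inner product of these two vectors is thus positive, which means that $T_k<T_{k_j}$. Since $\|d_j\|$ is bounded, it follows that
$$|\widehat k_j-k_j|\le\frac{C\log n}{\|d_j\|^2}\le\frac{C\log n}{\kappa(\vartheta)^2\delta_j^2}\qquad\text{for all }j .$$
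This proves the second assertion. ∎

**Proof of Theorem 4.2.** Let $r=\min(1,\gamma\sqrt{\log n/\Delta})$. Let $R$ be an integer, chosen below, that depends only on $\gamma$ and the model. List every pair of $\mathcal P_r$ exactly $R$ times, and insert buffers as in the proof of Theorem 3.2(c). Give each entry of the list a segment of length $\Delta$. The total length is at most
$$3RC\Delta\max\Big(1,\Big(\frac{\Delta}{\gamma^2\log n}\Big)^{\nu/2}\Big).$$
By (2), this is at most $n$ if $c$ is small and $n$ is large. Extend the last segment to time $n$.

For the change point $k_j$ in the middle of a listed pair, define
$$Z_j=\sup_{\theta\in\Theta}\ \max_{G\le\Delta/2}\ \max_{|k-k_j|\le G}\frac{\|M_\theta(k)-EM_\theta(k)\|}{\sqrt G}.$$
This variable depends only on the two segments of that pair. Hence the variables $Z_j$ of different listed pairs are independent.

For $2^l\le G<2^{l+1}$, all windows in the definition of $Z_j$ lie in one interval of length at most $2^{l+3}$. By (6), the numerator is at most a constant times the largest norm of a partial sum of $S(\mathbb X_u)-ES(\mathbb X_u)$ on this interval. Apply Doob's inequality to the exponentials of the coordinates of these partial sums, and take a union bound over $l$. This gives
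$$P(Z_j>x)\le C\log n\;e^{-c_1x^2},$$
where $C$ and $c_1>0$ depend only on the model.

Call a listed pair *noisy* if $Z_j>\gamma\sqrt{\log n}/(2\sqrt m)$. For large $n$ this has probability at most $n^{-c_2}$, where $c_2>0$ depends only on $\gamma$ and the model. Choose $R=\lceil2/c_2\rceil$. The probability that all $R$ copies of some element of $\mathcal P_r$ are noisy is at most $n\cdot n^{-c_2R}\le1/n$.

Outside this event, let $\vartheta\in\Theta^m$ be arbitrary. By Theorem 3.2(b), some pair in $\mathcal P_r$ satisfies $\|d(\eta,\eta',\vartheta)\|\le r$. Let $k_j$ be the change point of a copy of this pair that is not noisy. For all $G\le\Delta/2$ and $|k-k_j|\le G$,
$$T_k(G,\vartheta)\le r\sqrt{G/2}+\sqrt m\,Z_j\le\frac{r\sqrt\Delta}{2}+\frac\gamma2\sqrt{\log n}\le\gamma\sqrt{\log n}.$$
The exceptional event does not depend on $\vartheta$, so the theorem follows. ∎
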